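\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{A Critical Exponent $1/3$ and a Critical Gain for Finite-Time Merging in Slow-Fast Stochastic Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}.
Without noise, the signed-power coupling $\sig^p$, $0<p<1$, makes distinct trajectories of a network coincide after finite time. This paper asks whether that effect survives in the slow-fast zeroth-order scheme of Li and Huang, when noise reaches the disagreement through the gradient filters. For every connected graph and generic filter noise, the answer has a sharp threshold. If $p>1/3$, then almost surely no other trajectory ever merges with a given one, however large the gains. If $p<1/3$, merging has positive probability from every initial state, however small the gains, and it is almost sure when the filter is fast. At $p=1/3$, merging occurs exactly when an explicit ratio of cubed gain to noise variance exceeds a universal constant $\chi_c\approx0.847$ on some edge. The critical case is solved by a change of variables and time that turns the dynamics of an edge into a linear random oscillator. Furthermore, for the reduced system with quadratic costs moved by one random signal and $p<1/3$, all agents reach exact consensus at a time that has finite mean and is the same for all initial states.

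\section{Introduction}

Signed-power couplings are a standard way to obtain finite-time and fixed-time consensus \cite{WX,Pol}. A linear coupling brings trajectories close together, whereas a signed-power coupling makes them equal. Finite-time convergence therefore requires a failure of uniqueness backward in time \cite{BB}. Stochastic finite-time stability results retain this property when the noise vanishes at the target \cite{YKMY}. For persistent noise one usually proves only practical convergence, that is, entry into a neighborhood of the target.

Recently, Li and Huang \cite{LH} combined such couplings with fast stochastic filters that smooth finite-difference gradient estimates, and studied practical fixed-time consensus. A practical bound does not show whether the non-Lipschitz term still achieves anything exactly. Their architecture makes this question delicate. A disturbance shared by all agents cancels from the disagreement. The remaining noise enters through the filters, so that it is integrated once before it meets the coupling. An edge then resembles
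\begin{equation}\label{planar}
\dot e=-k\sig^p(e)+V,\qquad V=V_0+\sigma W,
\end{equation}
where $W$ is a Brownian motion.

The closest mathematical work concerns regularization by degenerate noise. Chaudru de Raynal \cite{CdR} proved weak uniqueness for kinetic equations with H\"older exponent above $1/3$. He also disproved it below $1/3$, using the repulsive version of \eqref{planar} started at the origin; see \cite{CM} for chains. The scaling that singles out $1/3$ is thus known. Lucertini, Menozzi and Pagliarani \cite{LMP} obtained pathwise uniqueness for Peano-type drifts above the same exponent. For general forces, flows of homeomorphisms are available at spatial regularity about $2/3$ \cite{FFPV,Zh}, and pathwise uniqueness has recently been obtained at $1/2$ \cite{half}. These works concern well-posedness, and none of them decides the exponent $1/3$ itself.

Here forward uniqueness is immediate from monotonicity, and the difficulties lie elsewhere. First, one must decide whether a trajectory from an arbitrary state ever finds the codimension-two set $e=V=0$. Second, at $p=1/3$ drift and noise have the same scaling, so the answer depends on the constants. Third, an edge of a network is also forced by the singular terms of adjacent edges, which can be rougher than the noise, and the noise may have far fewer dimensions than the filters. The contributions are as follows.
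\begin{itemize}
\item For $p>1/3$ we exclude merging, assuming only that each edge receives some noise in each coordinate. A single scalar Brownian motion can suffice for the whole network (Theorem \ref{th:above}).
\item For generic noise we give a necessary and sufficient condition for merging, on every connected graph and for every $p\in(0,1)$. It includes the exact critical gain at $p=1/3$ and the behavior at that gain (Theorem \ref{th:main}). To our knowledge this transition is new even for \eqref{planar}.
\item For the reduced system driven by one random signal, we prove exact consensus of the whole network in fixed expected time when $p<1/3$ (Theorem \ref{th:all}).
\end{itemize}
The constant $\chi_c$ comes from the Lyapunov exponent of a damped oscillator with white-noise stiffness, computed by Imkeller and Lederer \cite{IL}. The sign change of that exponent governs the asymptotic coalescence of inertial particles \cite{WM} and shear-induced chaos \cite{ELR}. Our contribution at this point is the reduction of \eqref{planar} to the oscillator, which turns asymptotic decay into exact arrival in finite time.

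Section 2 collects the tools, and Section 3 states the model and the problem. Section 4 contains the results and proofs. Section 5 evaluates the threshold in an example, and Section 6 concludes.

\section{Preliminaries}
\subsection{Basic Lemmas}
We write $\|\cdot\|$ for the Euclidean norm and $\sig^p(u)=\operatorname{sign}(u)|u|^p$, applied componentwise to vectors. Constants $c,C>0$ may change from line to line. Filtrations are complete, so projections of Borel events are measurable. Standard stochastic calculus is used as in \cite{RY}.

\begin{lemma}\label{lem:sig}
Let $0<p<1$. Then
\begin{align}
|\sig^p(u)-\sig^p(v)|&\le 2|u|^{p-1}|u-v| &&(u\ne0),\label{sig-up}\\
\sig^p(u+\delta)-\sig^p(u)&\ge p\,\delta\,(|u|+\delta)^{p-1} &&(\delta>0).\label{sig-low}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{sig-up}, scale to $u=1$. Then $|1-v^p|\le|1-v|$ for $v\ge0$, and $1+|v|^p\le2(1+|v|)$ for $v<0$. For \eqref{sig-low}, integrate $p|v|^{p-1}$ over $[u,u+\delta]$.
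\end{proof}

\begin{lemma}[Kneser's theorem, {\cite[\S7]{Dei}}]\label{lem:kneser}
Let $F:[0,T]\times\R^N\to\R^N$ be bounded, measurable in $t$ and continuous in $z$. The solutions of $\dot z=F(t,z)$ with a prescribed value at time $T$ form a nonempty, compact and connected subset of $C([0,T];\R^N)$.
\end{lemma}

\subsection{Graph theory}
Throughout, $n\ge2$ agents with states $x_i\in\R^d$ communicate over an undirected connected graph with weights $a_{ij}\ge0$. A \emph{channel} is a triple $\nu=(i,j,\ell)$ with $i<j$, $a_\nu:=a_{ij}>0$ and $1\le\ell\le d$. Its disagreement is
\[
e_\nu=x_{i\ell}-x_{j\ell}=w_\nu^Tx,\qquad x=\operatorname{col}(x_i),\quad \|w_\nu\|^2=2 .
\]
Fix gains $\alpha_1,\dots,\alpha_4>0$ and exponents $0<p<1<q$, and put
\[
\phi(u)=\alpha_2u+\alpha_3\sig^p(u)+\alpha_4\sig^q(u),\qquad
\Psi(x)=\sum_\nu a_\nu\int_0^{e_\nu}\phi(u)\,du .
\]
The function $\Psi$ is convex and $x^T\nabla\Psi(x)\ge\Psi(x)\ge0$. Its gradient $\nabla\Psi=\sum_\nu a_\nu\phi(e_\nu)w_\nu$ is $p$-H\"older on bounded sets.

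\subsection{Stability of a random oscillator}
For $k,\sigma>0$ consider the linear equation
\begin{equation}\label{osc}
dX=(Y-kX)\,ds,\qquad dY=\sqrt3\,\sigma X\,d\widetilde W_s,\qquad (X_0,Y_0)\ne0 .
\end{equation}
Write $(X,Y)=R(\cos\varphi,\sin\varphi)$ and $\chi=k^3/\sigma^2$.

\begin{lemma}[\cite{FL,Kh,IL,ELR}]\label{lem:osc}
The zeros of $X$ are regeneration times of $\varphi$ modulo $\pi$, with finite mean spacing. The angle modulo $\pi$ has a unique invariant law, which has a density, and the ergodic theorem holds from every initial angle. Almost surely,
\[
\frac{\log R_s}{s}\to\lambda=\frac k2(\bar y-1),\qquad
\bar y=\frac{\int_0^\infty y^{1/2}\exp\big(\chi(3y-y^3)/18\big)\,dy}{\int_0^\infty y^{-1/2}\exp\big(\chi(3y-y^3)/18\big)\,dy}.
\]
There is exactly one $\chi_c>0$ at which $\bar y=1$, and $\lambda$ has the sign of $\chi_c-\chi$. Numerically $\chi_c\approx0.847$.
\end{lemma}
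In the coordinates $(Y-kX,X)$, equation \eqref{osc} is (2.11) of \cite{ELR} with damping $k$, shear $1$ and noise $\sqrt3\sigma$. The formula is (3.1) there, and $\chi_c$ is three times the constant $c_0\approx0.2823$ of \cite[Theorem 1.1]{ELR}. We need two consequences.

\begin{lemma}\label{lem:osc2}
One always has $3\lambda>-k$. If $\chi\le\chi_c$, then almost surely $R_s\not\to0$.
\end{lemma}
\begin{proof}
The weight $y^{-1/2}$ on $(0,1)$ has mean $1/3$. Multiplying it by $\exp(\chi(3y-y^3)/18)$, which increases on $(0,1)$, raises the mean. So does adding mass on $(1,\infty)$. Hence $\bar y>1/3$, which is the first claim.

The second claim is clear if $\lambda>0$, so let $\lambda=0$. The drift and diffusion coefficients of $\log R$ are bounded functions of $\varphi$ modulo $\pi$. The increments of $\log R$ between consecutive zeros of $X$ are therefore i.i.d.\ and integrable. By the law of large numbers their mean is zero, and a centered random walk almost surely does not tend to $-\infty$.
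\end{proof}

\section{Problem Formulation}
\subsection{Slow-fast coupling system}
We study the system of \cite{LH} with additive noise and a shared state disturbance:
\begin{align}
dx_i&=u_i\,dt+\sigma^x(t)\,dB^x,\qquad u_i=-\alpha_1g_i-\sum_ja_{ij}\phi(x_i-x_j),\label{slow}\\
\varepsilon\,dg_i&=\kappa\big[A_i(t,x_i)-r_i(t)g_i\big]dt+\beta_\varepsilon\sqrt\varepsilon\,\sigma_i^g\,dB,\label{fast}
\end{align}
where $\varepsilon,\kappa,\beta_\varepsilon>0$ and, with $\mathbf e_\ell$ the coordinate vectors,
\[
[A_i(t,x)]_\ell=\frac{f_i(t,x+\gamma_tr_i\mathbf e_\ell)-f_i(t,x-\gamma_tr_i\mathbf e_\ell)}{2\gamma_t}.
\]
The functions $\gamma_t\in(0,1]$ and $\sigma^x(t)$ are deterministic, measurable and bounded. The random excitations $r_i(t)\in[1-a,1+a]$, $0<a<1$, change only at multiples of $T_r>0$. The matrices $\sigma_i^g\in\R^{d\times m}$ are constant, $B$ is an $m$-dimensional Brownian motion, and $r$, $B^x$, $B$ are independent. The choice $m=d$ is that of \cite{LH}, while $m=nd$ permits independent filter noises.

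\begin{assumption}\label{A-f}
Each $f_i$ is continuous, and is $\mu$-strongly convex in $x$ with $L_1$-Lipschitz gradient. Moreover $\sup_t\|\nabla f_i(t,0)\|<\infty$.
\end{assumption}

Since $[A_i]_\ell/r_i$ is the average of $\partial_\ell f_i$ over a segment of length at most $4$, the map $A_i(t,\cdot)$ is uniformly Lipschitz and $A_i/r_i-\nabla f_i$ is bounded.

Condition on $r$ and $B^x$, and subtract $\int_0^t\sigma^xdB^x$ from each $x_i$. This changes neither the $e_\nu$ nor the difference of two solutions. The state $Z=(x,g)$ then satisfies
\begin{equation}\label{core}
\dot x=-\alpha_1g-\nabla\Psi(x),\qquad dg=b(t,x,g)\,dt+S\,dB,\qquad S=\beta_\varepsilon\varepsilon^{-1/2}\operatorname{col}(\sigma_i^g).
\end{equation}
Here $b$ is deterministic and uniformly Lipschitz in $(x,g)$, and $b(t,0,0)$ is locally bounded. Unless stated otherwise, the proofs work with \eqref{core}.

In the variables $(x,g-SB)$, system \eqref{core} is an ordinary differential equation with a one-sided Lipschitz right-hand side. For every continuous path $B$ and every initial state $z$ it has a unique global forward solution $Z_t(z)$. Almost surely, each $e_\nu$ is $C^1$ and $\dot e_\nu$ is locally H\"older with exponent $p_0=\min\{p,1/3\}$.

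\subsection{Contact and merging}
\begin{definition}
Channel $\nu=(i,j,\ell)$ has a \emph{contact} at time $\tau>0$ if $e_\nu(\tau)=\dot e_\nu(\tau)=0$, that is, if $x_{i\ell}=x_{j\ell}$ and $u_{i\ell}=u_{j\ell}$. The trajectory from $z$ \emph{merges} if, for the realized noise, $Z_T(z')=Z_T(z)$ for some $z'\ne z$ and some $T<\infty$.
\end{definition}
A contact is the manner in which noiseless agents reach finite-time consensus: they meet with zero relative velocity instead of crossing. Merging means that the initial state cannot be recovered from the present state and the whole noise record.

\begin{problem}
For a given deterministic $z$, determine the exponents and gains for which contacts and merging occur.
\end{problem}

\section{Main results}
Attach to each channel a noise vector, a gain and a ratio:
\begin{equation}\label{chi}
\zeta_\nu=-\alpha_1S^Tw_\nu,\qquad k_\nu=2\alpha_3a_{ij},\qquad
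\chi_\nu=\frac{k_\nu^3}{\|\zeta_\nu\|^2}
=\frac{8\alpha_3^3a_{ij}^3\,\varepsilon}{\alpha_1^2\beta_\varepsilon^2\,\|(\sigma_i^g-\sigma_j^g)^T\mathbf e_\ell\|^2}.
\end{equation}
Call $\nu$ \emph{attractive} if $p<1/3$, or if $p=1/3$ and $\chi_\nu>\chi_c$.

\begin{assumption}\label{A-nz}
Every $\zeta_\nu$ is nonzero.
\end{assumption}
\begin{assumption}\label{A-gen}
No two of the vectors $\zeta_\nu$ are parallel.
\end{assumption}
\begin{remark}
Both assumptions hold for independent nondegenerate filter noises. They also hold for Lebesgue-almost every choice of the $\sigma_i^g$ as soon as $m\ge2$, whatever the size of the network, and for two scalar agents with $\sigma_1^g\ne\sigma_2^g$.
\end{remark}

\subsection{Exponents Above One Third}
We begin with a pathwise obstruction to merging.

\begin{lemma}\label{lem:nomerge}
If $\int_{t_0}^T|e_\nu|^{p-1}dt<\infty$ for all $\nu$ and all $0<t_0<T$, then the trajectory does not merge. In particular, a trajectory without contacts does not merge.
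\end{lemma}
\begin{proof}
Let $\Delta=Z(z')-Z(z)$. Both solutions are bounded on $[0,T]$, so \eqref{sig-up} gives
\[
\|\dot\Delta\|\le C\Big(1+\sum_\nu|e_\nu|^{p-1}\Big)\|\Delta\|\quad\text{a.e.},
\]
with $e_\nu$ evaluated along $Z(z)$. If $\Delta_T=0$, Gr\"onwall's inequality backward in time gives $\Delta=0$ on $(0,T]$. Hence $z'=z$ by continuity. Without contacts, the zeros of $e_\nu$ in $[t_0,T]$ are simple and finite in number, so the integrals converge.
\end{proof}

\begin{remark}
This lemma explains the choice of a shared $\sigma^x$. Suppose instead that constant matrices $\sigma_i^x$ differ in every row along every edge. Then each $e_\nu$ is a semimartingale with quadratic variation $c_\nu t$, $c_\nu>0$. The occupation times formula makes the integrals finite, and there is no merging for any $p$.
\end{remark}

The next estimate iterates, over many scales, the idea of freezing the dynamics shortly before the observation time \cite{FP}. It requires no hypoellipticity.

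\begin{lemma}\label{lem:small}
Let $p>1/3$ and $\zeta_\nu\ne0$. For all $\alpha\in(0,1)$ and $0<t_0<T$, almost surely $\int_{t_0}^T|e_\nu|^{-\alpha}dt<\infty$.
\end{lemma}
\begin{proof}
Take $\theta\in(0,1/2)$ and put $H=1+\theta$ and $\varrho=p+2/3$. Then $\varrho>1$ and $\varrho H\le1+pH$. Let $\Omega_K$ be the event that the $\theta$-H\"older seminorm of $B$ on $[0,T]$ is at most $K$. Constants below are deterministic and uniform in $t\in[t_0,T]$.

For $u\le t$, let $(x^u,g^u)$ be the solution driven by the stopped path $B_{\cdot\wedge u}$. Put $M(u)=w_\nu^Tx^u_t$, which is $\mathcal F_u$-measurable. On $\Omega_K$ all these solutions stay in a fixed bounded set. Let $u<u'\le t$ and $h=t-u\le1$, and let $\Delta$ denote the difference between the objects indexed by $u'$ and by $u$. For $v\in[u,t]$, monotonicity of $\nabla\Psi$ and the Lipschitz property of $b$ give
\[
\|\Delta x_v\|\le\alpha_1\int_u^v\|\Delta g\|,\qquad
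\|\Delta g_v-S\Delta B_v\|\le C\int_u^v\big(\|\Delta x\|+\|\Delta g\|\big).
\]
By Gr\"onwall's inequality both left-hand sides are at most $Ch^H$ on $\Omega_K$. Insert this in the equation for $x$ and use that $\nabla\Psi$ is $p$-H\"older. On $\Omega_K$ we obtain
\begin{equation}\label{pred}
|e_\nu(t)-M(u)|\le Ch^H,\qquad
\Big|M(u')-M(u)-\int_u^{u'}(t-v)\,\zeta_\nu^TdB_v\Big|\le Ch^{1+pH}.
\end{equation}

Fix $h_*\in(0,t_0)$ with $h_*^{\varrho-1}\le1/2$. Given a small $\delta>0$, choose $h_0>\dots>h_N$ with
\[
h_{j+1}=h_j^\varrho,\qquad h_N^H=\delta,\qquad h_0\in(h_*^\varrho,h_*].
\]
Then $N=O(\log\log(1/\delta))$. Put $u_j=t-h_j$ and $G_j=\int_{u_j}^{u_{j+1}}(t-v)\zeta_\nu^TdB_v$. The variable $G_j$ is Gaussian, independent of $\mathcal F_{u_j}$, and has variance at least $ch_j^3$. By \eqref{pred} and $h_j^{1+pH}\le h_{j+1}^H$, the event $\Omega_K\cap\{|e_\nu(t)|\le\delta\}$ is contained in each of
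\[
E_j=\{|M(u_j)+G_j|\le Ch_{j+1}^H\}\in\mathcal F_{u_{j+1}},\qquad 0\le j<N .
\]
We have $P(E_j\mid\mathcal F_{u_j})\le Ch_{j+1}^Hh_j^{-3/2}$ and $\prod_{j=1}^{N-1}h_j\ge\delta^{1/(\varrho-1)}$. Successive conditioning yields
\[
P\big(\Omega_K,\ |e_\nu(t)|\le\delta\big)\le C^N\delta\,h_0^{-3/2}\prod_{j=1}^{N-1}h_j^{\theta-1/2}
\le C^{N+1}\delta^{\,1-\frac{1/2-\theta}{\varrho-1}} .
\]
The factor $C^{N+1}$ is at most a power of $\log(1/\delta)$. For $\theta$ close to $1/2$ the last exponent exceeds $\alpha$, so $\sup_t\E[1_{\Omega_K}|e_\nu(t)|^{-\alpha}]<\infty$. Integrate in $t$ and let $K\to\infty$.
\end{proof}

\begin{theorem}\label{th:above}
Let $p>1/3$. Under Assumptions \ref{A-f} and \ref{A-nz}, for every initial state, almost surely the trajectory of \eqref{slow}--\eqref{fast} has no contact and does not merge.
\end{theorem}
\begin{proof}
Since $\dot e_\nu$ is locally $1/3$-H\"older, a contact at $\tau$ gives $|e_\nu(t)|\le C|t-\tau|^{4/3}$ near $\tau$. This contradicts Lemma \ref{lem:small} with $\alpha=3/4$. Now apply Lemma \ref{lem:nomerge}.
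\end{proof}

\subsection{Analysis of a Single Channel}
We single out contacts at which the singular term can extinguish a perturbation.

\begin{definition}
A contact time $\tau$ of a function $e$ is a \emph{capture time}, for the gain $k$, if there are $k'\in(0,k)$, $t_1<\tau$ and $\omega\in C([t_1,\tau])$ such that $\omega(\tau)=0$, and on $[t_1,\tau)$ the function $\omega$ is positive and $C^1$ with
\begin{equation}\label{gauge}
-\dot\omega\le k'p\,\omega\,(|e|+\omega)^{p-1}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:planar}
Consider \eqref{planar} with $k,\sigma>0$ and $(e_0,V_0)\ne0$, and let $\chi=k^3/\sigma^2$.
\begin{enumerate}
\item[(i)] If $p=1/3$ and $\chi\le\chi_c$, then almost surely there is no contact.
\item[(ii)] If $p<1/3$, or if $p=1/3$ and $\chi>\chi_c$, then for each $h>0$ the probability of a capture time in $(0,h]$ tends to one as $(e_0,V_0)\to0$.
\end{enumerate}
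\end{lemma}
\begin{proof}
\emph{The case $p<1/3$.} We use a time reversal of the Peano comparison in \cite[Section 4]{CdR}. Put $\vartheta=p/(1-p)<1/2$ and define $c_1$ by $c_1^{1-p}=(1-p)kp/4$. Let $\eta>0$. Choose $h'\le h$ so small that, with probability at least $1-\eta$, the $\vartheta$-H\"older seminorm of $\sigma W$ on $[0,h']$ is at most $kc_1^p/2$. Then choose $h''\in(0,h')$ so that $W$ takes both signs on $[h'',h']$ with probability at least $1-\eta$. For small $|V_0|$, with probability at least $1-3\eta$, the seminorm bound holds and $V$ has a zero $\tau\in[h'',h']$.

On this event the function $\omega(t)=c_1(\tau-t)^{1/(1-p)}$ satisfies
\[
-\dot\omega=\tfrac{kp}4\,\omega^p,\qquad |V|\le\tfrac k2\,\omega^p\qquad\text{on }[0,\tau].
\]
For small $|e_0|$ we have $|e_0|<c_1(h'')^{1/(1-p)}\le\omega(0)$. Wherever $|e|=\omega>0$, we have $\frac d{dt}|e|\le-\frac k2\omega^p<\dot\omega$. Hence $|e|\le\omega$ on $[0,\tau]$, and $\tau$ is a contact time. Finally $\omega(|e|+\omega)^{p-1}\ge\omega^p/2$, which gives \eqref{gauge} with $k'=k/2$.

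\emph{Linearization at $p=1/3$.} Solve \eqref{osc} from $(X_0,Y_0)=(\sig^{1/3}(e_0),V_0)$ and set
\[
t(s)=3\int_0^sX^2\,ds',\qquad e(t(s))=X_s^3,\qquad V(t(s))=Y_s .
\]
Since $R_s>0$, the zeros of $X$ are simple, and $t(\cdot)$ is strictly increasing. As $\langle Y\rangle_s=\sigma^2t(s)$, the Dambis--Dubins--Schwarz theorem gives $V=V_0+\sigma W$ for a Brownian motion $W$, on an enlarged space if necessary. Moreover
\[
de=3X^2(Y-kX)\,ds=\big(V-k\sig^{1/3}(e)\big)\,dt .
\]
By forward uniqueness this is the solution of \eqref{planar} on $[0,\tau)$, where $\tau=t(\infty)$. It has no contact before $\tau$.

If $\tau<\infty$, then $(X_s,Y_s)$ converges, because the solution of \eqref{planar} is continuous at $\tau$. Finiteness of $\int X^2$ forces $X_\infty=0$. Then $dX/ds\to Y_\infty$, which forces $Y_\infty=0$. Thus $\tau<\infty$ implies that $R_s\to0$ and that $\tau$ is a contact time. Lemma \ref{lem:osc2} now proves (i).

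\emph{The case $p=1/3$, $\chi>\chi_c$.} Here $\lambda<0$. By linearity of \eqref{osc}, $\tau\le\Gamma R_0^2$ for an almost surely finite $\Gamma$ that does not depend on the initial state. So $P(\tau\le h)\to1$ as $(e_0,V_0)\to0$.

It remains to find $\omega$. Regard $R=(|e|^{2/3}+V^2)^{1/2}$ as a function of $t<\tau$. For $k'\in(0,k)$ and $\eta>0$ put
\[
\omega(t)=\exp\Big(-\frac{k'}3\int_0^t\big(|e|+\eta R^3\big)^{-2/3}dt'\Big).
\]
By the ergodic theorem,
\[
\frac1s\log\omega(t(s))=-\frac{k'}s\int_0^s\frac{\cos^2\varphi}{(|\cos\varphi|^3+\eta)^{2/3}}\,ds'\longrightarrow-k'I(\eta)
\]
with a deterministic $I(\eta)$. The invariant law has a density, so $I(\eta)\uparrow1$ as $\eta\downarrow0$. Because $3\lambda>-k$ by Lemma \ref{lem:osc2}, we can fix $k'$ and $\eta$ with $-k'I(\eta)<3\lambda$. Then $\omega/R^3\to0$ as $t\uparrow\tau$. Thus $\omega$ extends continuously by $\omega(\tau)=0$, and $\omega\le\eta R^3$ near $\tau$, which gives \eqref{gauge}.
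\end{proof}

The following deterministic lemma turns a capture in one channel into a merging of complete states, filter variables included.

\begin{lemma}\label{lem:merge}
Let $\tau$ be a capture time of $e_\nu$ along $Z(z)$, for the gain $k_\nu$, and suppose that no other channel vanishes at $\tau$. Then every neighborhood of $z$ contains uncountably many $z'$ with $Z_\tau(z')=Z_\tau(z)$.
\end{lemma}
\begin{proof}
Write $e=e_\nu$ and $k=k_\nu$. For a second solution $Z'=(x',g')$ put
\[
\delta=w_\nu^T(x'-x),\qquad y=Z'-Z-\tfrac12\delta\,(w_\nu,0).
\]
On a small ball around $Z_\tau$, the drift of \eqref{core} is $-\frac k2\sig^p(e)(w_\nu,0)$ plus a Lipschitz function. While both solutions are in the ball,
\[
\big|\dot\delta+k[\sig^p(e+\delta)-\sig^p(e)]\big|+\|\dot y\|\le C(|\delta|+\|y\|).
\]
Shrink the ball so that $(k-k')p(|e|+|\delta|)^{p-1}>4C$ there.

For small $\eta>0$, take a backward solution with $\delta(\tau)=\eta$ and $y(\tau)=0$. The drift is bounded on the ball. Hence this solution and $Z$ stay in the ball on an interval $[t_2,\tau]$, with $t_2\in[t_1,\tau)$ independent of $\eta$. As long as $\|y\|<\delta$, inequality \eqref{sig-low} gives
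\[
-\dot\delta>k'p\,\delta(|e|+\delta)^{p-1}+2C\delta,\qquad\|\dot y\|\le2C\delta .
\]
So $\delta-\|y\|$ increases backward in time, and these inequalities hold on all of $[t_2,\tau]$. At a last time with $\delta=\omega$, inequality \eqref{gauge} would give $\dot\delta<\dot\omega$, which is impossible. Therefore $\delta>\omega$ on $[t_2,\tau]$. Letting $\eta\to0$, the Arzel\`a--Ascoli theorem yields a solution that ends at $Z_\tau$ and has $\delta\ge\omega>0$ on $[t_2,\tau)$.

Now cut off the equation for $(x,g-SB)$ outside a large ball whose interior contains both solutions, and continue the second solution back to time $0$. By Lemma \ref{lem:kneser}, the solutions of the truncated equation that end at $Z_\tau$ form a connected set. This set has at least two elements, so it contains elements at every sufficiently small uniform distance from $Z$. These solve the original equation, and by forward uniqueness their initial states are distinct.
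\end{proof}

\subsection{The Threshold for the Network}
For a set $J$ of channels and $\nu\in J$, delete the singular terms of $J$ from $\dot e_\nu$:
\[
V_\nu^J(x,g)=w_\nu^T\Big[-\alpha_1g-\nabla\Psi(x)+\alpha_3\sum_{\nu'\in J}a_{\nu'}\sig^p(e_{\nu'})w_{\nu'}\Big].
\]
The part depending on $x$ is $C^1$ on the open set $O_J=\{x:e_{\nu'}\ne0\text{ for all }\nu'\notin J\}$. Given a closed ball $U\subset O_J$, extend this part from $U$ to a $C^1$ function on the whole space. Along the trajectory we obtain a process
\begin{equation}\label{Vproc}
dV_\nu=D_\nu\,dt+\zeta_\nu^TdB,\qquad V_\nu(t)=V_\nu^J(Z_t)\ \text{ whenever }x_t\in U,
\end{equation}
where $D_\nu$ is adapted and has locally bounded paths. The interiors of countably many such balls cover $O_J$. For $J=\{\nu\}$ and $x_t\in U$ we have
\begin{equation}\label{local}
\dot e_\nu=-k_\nu\sig^p(e_\nu)+V_\nu .
\end{equation}
The next lemma shows that \eqref{local} describes every contact.

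\begin{lemma}\label{lem:iso}
Under Assumptions \ref{A-nz} and \ref{A-gen}, almost surely no other channel vanishes at a contact time of $\nu$.
\end{lemma}
\begin{proof}
Let $J$ be the set of channels vanishing at a contact time $\tau$ of $\nu$, and suppose it contains $\nu'\ne\nu$. Then $x_\tau$ lies in one of the balls $U\subset O_J$, and $V_\nu(\tau)=\dot e_\nu(\tau)=0$, $V_{\nu'}(\tau)=\dot e_{\nu'}(\tau)$. For fixed $J$ and $U$ it suffices to exclude the following two events.

\emph{(a) $V_\nu(\tau)=V_{\nu'}(\tau)=0$ for some $\tau>0$.} The vectors $\zeta_\nu,\zeta_{\nu'}$ are linearly independent. After localization and a Girsanov transformation, $(V_\nu,V_{\nu'})$ is a nondegenerate planar Brownian motion. It almost surely avoids the origin at positive times.

\emph{(b) $V_\nu(\tau)=0$ at a simple zero $\tau>0$ of $e_{\nu'}$.} We may fix a rational $u$ and assume that $\tau\in(u,u+1)$ is the first zero of $e_{\nu'}$ in $[u,\infty)$. Define
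\begin{gather*}
T_l=\inf\{t\ge u:|e_{\nu'}(t)|\le1/l\}\wedge(u+1),\qquad
\rho_l=\min\Big\{1,\frac1{l\,|\dot e_{\nu'}(T_l)|}\Big\},\\
N_l=\rho_l^{-1/2}\big[V_\nu(T_l)+\zeta_\nu^T(B_{T_l+\rho_l}-B_{T_l})\big].
\end{gather*}
Given $\mathcal F_{T_l}$, the variable $N_l$ is Gaussian with variance $\|\zeta_\nu\|^2$. Hence $P(|N_l|\le\eta)\le\eta/\|\zeta_\nu\|$ for every $\eta>0$, and Fatou's lemma gives $P(N_l\to0)=0$.

On event (b), however, $T_l\uparrow\tau$ and $\rho_l\to0$. H\"older continuity of $\dot e_{\nu'}$ gives $\tau=T_l+\rho_l+O(\rho_l^{1+p_0})$. Subtracting $V_\nu(\tau)=0$ and using \eqref{Vproc}, we find
\[
N_l=\rho_l^{-1/2}\big[\zeta_\nu^T(B_{T_l+\rho_l}-B_\tau)+O(\rho_l)\big].
\]
This tends to zero, because $B$ is locally $\theta$-H\"older for some $\theta$ with $\theta(1+p_0)>1/2$. So (b) has probability zero.
\end{proof}

\begin{lemma}\label{lem:reach}
Let Assumptions \ref{A-nz} and \ref{A-gen} hold, and let $\nu$ be attractive. For $K>0$ and $T\in(0,1]$ there is $c>0$ with the following property. If $\|Z_0\|\le K$ and $\|b(t,z)\|\le K(1+\|z\|)$ for $t\le1$, then with probability at least $c$ channel $\nu$ has a capture time in $(0,T]$ at which no other channel vanishes.
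\end{lemma}
\begin{proof}
By compactness it suffices to treat $x_0$ near a given point $x^\circ$. For $v\in\R^m$, the disagreements of $x_*=x^\circ-\alpha_1Sv$ are $w_{\nu'}^Tx^\circ+\zeta_{\nu'}^Tv$. On the affine hyperplane of those $v$ for which channel $\nu$ vanishes, every other disagreement is a nonconstant function of $v$. So we can choose $v$ such that only $\nu$ vanishes at $x_*$. Fix a closed ball $U\subset O_{\{\nu\}}$ centered at $x_*$, and write $V=V_\nu^{\{\nu\}}$.

\emph{Step 1.} We show that there is $K_1$ such that, for each small $\eta$, the set
\[
Q_\eta=\{\|x-x_*\|\le\eta,\ \|g\|\le K_1,\ 0<V\le\eta\}
\]
is reached at a deterministic time at most $T/2$, with probability bounded below uniformly in $\|x_0-x^\circ\|\le\eta/3$.

On $[0,h]$, require $B$ to stay within distance $1$ of the path $6t(h-t)h^{-3}v$, whose integral is $v$. Then $\int_0^h\|B\|\le\|v\|+1$. Since $x^T\nabla\Psi\ge0$, Gr\"onwall's inequality bounds $x$ and $g-SB$ independently of $h$ and $\eta$. Consequently $x_h=x_0-\alpha_1Sv+O(h)$ and $g_h=O(1)$. For small $h$ the point $x_h$ is within $\eta/2$ of $x_*$, and
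\[
v'=\big(\eta/2-V(Z_h)\big)\zeta_\nu/\|\zeta_\nu\|^2
\]
is bounded independently of $h$ and $\eta$.

Next require $B_{h+t}-B_h$ to stay within distance $h$ of $tv'/h$ for $t\le h$. During this second interval $x$ changes by $O(h)$ and $g$ by $Sv'+O(h)$. Therefore $V(Z_{2h})=\eta/2+O(h)$, and $Z_{2h}\in Q_\eta$ for small $h$. For fixed $h$, the Cameron--Martin formula bounds the probabilities of both requirements from below, uniformly in bounded $v'$.

\emph{Step 2.} Restart from $Q_\eta$, and let $\tau_U$ be the exit time from $U\times\{\|g\|\le K_1+1\}$. Choose $h_1\le T/2$, independent of small $\eta$, with $P(\tau_U\le h_1)\le1/4$. Before $\tau_U$ the drift $D_\nu$ in \eqref{Vproc} is bounded by a constant. Replace it by zero afterwards, and solve \eqref{local} with the resulting forcing. The solution $\hat e$ agrees with $e_\nu$ until $\tau_U$.

By Girsanov's theorem, $\hat e$ solves \eqref{planar} on $[0,h_1]$, with $k=k_\nu$ and $\sigma=\|\zeta_\nu\|$, under a measure $P'$ with $\E'(dP/dP')^2\le C$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:planar}(ii), for small $\eta$ the function $\hat e$ has a capture time in $(0,h_1]$ with $P$-probability at least $3/4$. So $e_\nu$ has one before $\tau_U$ with probability at least $1/2$. Fix such an $\eta$ and combine the two steps.
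\end{proof}

To repeat this trial indefinitely we need a rough moment bound.

\begin{lemma}\label{lem:moment}
Under Assumption \ref{A-f} there is $\varepsilon_0>0$, independent of $\beta_\varepsilon$ and of the initial state, such that for $\varepsilon\le\varepsilon_0$ the solution of \eqref{slow}--\eqref{fast} satisfies $\sup_t\E\|Z_t\|^2<\infty$.
\end{lemma}
\begin{proof}
Use the original coordinates and condition on $r$. Put $\eta=\varepsilon/\kappa$, $\Lambda=\operatorname{diag}(r_i)\otimes I_d$ and $G=\operatorname{col}(A_i/r_i)$. Then $x^TG\ge\frac\mu2\|x\|^2-C$ and $\|G\|\le C(1+\|x\|)$. Let
\[
\mathcal V=\tfrac12\|x\|^2+\eta^{3/2}\|g\|^2+\eta\Psi(x)-\alpha_1\eta\,x^T\Lambda^{-1}g .
\]
The last term is at most $C\eta^{1/4}$ times the sum of the others in absolute value. The term $\Psi(x)$ has no It\^o correction, since each $e_\nu$ is $C^1$ in time. Between jumps of $r$ the drift of $\mathcal V$ is at most
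\begin{align*}
&-\alpha_1x^TG-x^T\nabla\Psi+2\eta^{1/2}g^T\Lambda(G-g)
+\eta(\alpha_1g+\nabla\Psi)^T(\alpha_1\Lambda^{-1}g-\nabla\Psi)+C_\varepsilon\\
&\quad\le-\big(\tfrac{\alpha_1\mu}2-C\eta^{1/2}\big)\|x\|^2-\big((1-a)\eta^{1/2}-C\eta\big)\|g\|^2-\Psi+C_\varepsilon .
\end{align*}
For small $\eta$ this is at most $-c\mathcal V+C_\varepsilon$, with $c$ independent of $\eta$. A jump of $r$ multiplies $\mathcal V$ by at most $1+C\eta^{1/4}$. The claim follows once $(1+C\eta^{1/4})\exp(-cT_r)<1$.
\end{proof}

We can now solve Problem 1.

\begin{theorem}\label{th:main}
Let Assumptions \ref{A-f}, \ref{A-nz} and \ref{A-gen} hold, and fix any initial state $z$ of \eqref{slow}--\eqref{fast}. The trajectory merges with positive probability if and only if
\[
p<\tfrac13,\qquad\text{or}\qquad p=\tfrac13\ \text{ and }\ \max_\nu\chi_\nu>\chi_c .
\]
More precisely:
\begin{enumerate}
\item[(i)] A channel that is not attractive almost surely has no contact.
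\item[(ii)] Let $\nu$ be attractive and $T>0$. With positive probability, $\nu$ has a contact at a time $\tau\le T$ such that $Z_\tau(z')=Z_\tau(z)$ for uncountably many $z'$ in every neighborhood of $z$.
\item[(iii)] If also $\varepsilon\le\varepsilon_0$, then almost surely $\nu$ has such contacts at arbitrarily large times.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{th:above} we may assume $p=1/3$ and $\chi_\nu\le\chi_c$. Suppose $\tau$ is a contact time. By Lemma \ref{lem:iso}, $x_\tau$ lies in the interior of one of the countably many balls $U\subset O_{\{\nu\}}$. The associated $V_\nu$ has quadratic variation $\|\zeta_\nu\|^2t$, so it vanishes on no interval. Hence there is a rational $u<\tau$ such that $V_\nu(u)\ne0$ and \eqref{local} holds on $[u,\tau]$. Given $\mathcal F_u$, the law of $V_\nu$ on a bounded interval is absolutely continuous with respect to that of $V_\nu(u)+\|\zeta_\nu\|W$, by localization and Girsanov's theorem. Lemma \ref{lem:planar}(i) shows that the event has probability zero for each pair $(U,u)$.

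(ii) Combine Lemmas \ref{lem:reach} and \ref{lem:merge}.

(iii) Condition on $r$. At an integer time $l$, pass to \eqref{core} by subtracting $\int_l^t\sigma^xdB^x$. With probability at least $1/2$, independently of the past and of $B$, this integral is bounded on $[l,l+1]$ by a constant that does not depend on $l$. Then $b$ satisfies the growth bound of Lemma \ref{lem:reach} with a fixed constant. So on $\{\|Z_l\|\le K\}$, the conditional probability of a capture in $(l,l+1]$ with no other channel vanishing is at least some $c(K)>0$.

By Lemma \ref{lem:moment} and Fatou's lemma, $\liminf_l\|Z_l\|<\infty$ almost surely. The sum of the conditional probabilities therefore diverges, and L\'evy's conditional Borel--Cantelli lemma gives infinitely many successful intervals. Apply Lemma \ref{lem:merge} to each.

The equivalence follows from (i), (ii) and Lemma \ref{lem:nomerge}.
\end{proof}

\begin{remark}
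The state $z$ is fixed in advance, while the partners $z'$ may depend on the noise. The theorem does not assert that two prescribed trajectories merge, or that the flow is injective at all points simultaneously when $p>1/3$.
\end{remark}

\subsection{Exact Consensus of the Reduced System}
For two scalar agents a contact means $x_1=x_2$ and $g_1=g_2$, so Theorem \ref{th:main} decides whether the complete state ever reaches consensus. With more channels, Lemma \ref{lem:iso} shows that generic noise permits only one contact at a time. When a single signal drives the network, all channels can have a contact together.

Consider the reduced system of \cite{LH}, in which $g_i$ is replaced by $A_i/r_i$ in \eqref{slow}. Take the quadratic costs of their example, with the sinusoid replaced by an Ornstein--Uhlenbeck signal from a deterministic $\xi_0$:
\[
f_i(t,x)=\tfrac12\|x-\mathbf c_i\xi_t\|^2,\qquad d\xi=-\xi\,dt+dW .
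\]
Central differences are exact for these costs. Let $y=\operatorname{col}(x_i-\frac1n\sum_jx_j)$ and $\tilde{\mathbf c}=\operatorname{col}(\mathbf c_i-\frac1n\sum_j\mathbf c_j)$. Then
\begin{equation}\label{red}
\dot y=-\alpha_1y-\nabla\Psi(y)+\alpha_1\xi_t\tilde{\mathbf c}.
\end{equation}

\begin{theorem}\label{th:all}
\begin{enumerate}
\item[(i)] If $p<1/3$, there is a random time $\tau$, depending only on the path $\xi$, such that $\E\tau\le C(1+\xi_0^2)$ and $x_1(\tau)=\dots=x_n(\tau)$ for every initial state. After $\tau$ the disagreement does not depend on the initial state.
\item[(ii)] Let $p>1/3$, and let $\mathbf c_i-\mathbf c_j$ have no zero entry on any edge. Then for each $y_0$, almost surely no other solution of \eqref{red} ever meets the solution from $y_0$. In particular, there is no time at which all solutions are in consensus.
\end{enumerate}
\end{theorem}
\begin{proof}
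(i) By connectivity and homogeneity there are $k_1,k_2>0$ such that, for $y\ne0$,
\[
\tfrac d{dt}\|y\|\le-k_1\|y\|^p-k_2\|y\|^q+\alpha_1\|\tilde{\mathbf c}\|\,|\xi_t| .
\]
Let $\psi$ be the solution of $\psi'=\frac12(k_1\psi^p+k_2\psi^q)$ with $\psi(0)=0$ and $\psi(u)>0$ for $u>0$. It blows up at a finite time $T_0$, and $\psi(u)^p\ge cu^\vartheta$ with $\vartheta=p/(1-p)<1/2$.

Suppose that $\xi_\tau=0$ and that the $\vartheta$-H\"older seminorm of $\xi$ on $[\tau-T_0,\tau]\subset[0,\infty)$ is below a sufficiently small constant $\eta$. Then $\alpha_1\|\tilde{\mathbf c}\||\xi_t|\le\frac14k_1\psi(\tau-t)^p$ there. Every solution satisfies $\|y_t\|<\psi(\tau-t)$ just after $\tau-T_0$, where the barrier is infinite. The differential inequality prevents it from meeting the barrier before $\tau$. Hence $y_\tau=0$ for all solutions.

Put $T_1=T_0+2$. Call the block $[0,T_1]$ successful if the seminorm of $\xi$ on $[1,T_1]$ is below $\eta$ and $\xi_{T_1-1}\xi_{T_1}<0$, and define success of later blocks by translation. A successful block contains a time $\tau$ as above. Success is an open condition in the $\vartheta$-H\"older topology, and it is met by smooth paths with any starting value. By the Gaussian support theorem its probability $P_1(u)$, given $\xi_0=u$, is positive. It is continuous in $u$, being a Gaussian average over $\xi_1$.

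Let $K=\frac32/\min_{u^2\le3}P_1(u)$. Since $\E_u\xi_{T_1}^2\le(u^2+1)/2$,
\[
\E_u\big[(\xi_{T_1}^2+K)1_{\rm failure}\big]\le\frac{u^2+1}2+K\big(1-P_1(u)\big)\le u^2+K-1 .
\]
Iterating by the Markov property, the expected index of the first successful block is at most $\xi_0^2+K$. This proves the bound on $\E\tau$. The last assertion follows from forward uniqueness.

(ii) With $g=-\xi\tilde{\mathbf c}$, equation \eqref{red} has the form \eqref{core}, where $b=-g$, $S=-\tilde{\mathbf c}$, and $\Psi$ is replaced by $\Psi+\frac{\alpha_1}2\|\cdot\|^2$. The added gradient is monotone and Lipschitz, so Lemmas \ref{lem:nomerge} and \ref{lem:small} hold with the same proofs. Every $\zeta_\nu=\alpha_1w_\nu^T\tilde{\mathbf c}$ is nonzero. Apply the two lemmas with $\alpha=1-p$.
\end{proof}

\section{An Example}
Take the ten-agent ring of \cite[Section 5]{LH}, with $d=2$, $\alpha_1=3$, $\alpha_3=20$ and unit weights. Give the filters independent noises of constant amplitude $0.5$ in each coordinate. Then $\|(\sigma_i^g-\sigma_j^g)^T\mathbf e_\ell\|^2=1/2$, and \eqref{chi} becomes
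\[
\chi_\nu=\frac{128000}{9}\cdot\frac{\varepsilon}{\beta_\varepsilon^2}\qquad\text{for every channel}.
\]
For the exponent $p=0.6$ used there, Theorem \ref{th:above} excludes contacts and merging, and no increase of the gains changes this. For $p=0.3$, merging has positive probability at every noise level.

For $p=1/3$ and $\varepsilon=0.01$, merging is possible exactly when $\beta_\varepsilon$ is below a value of about $12.96$. If instead $\beta_\varepsilon=\varepsilon^{1/4}$, which satisfies the condition $\beta_\varepsilon=o(|\ln\varepsilon|^{-1/2})$ of \cite{LH}, then $\chi_\nu\to0$ as $\varepsilon\to0$. In that scaling a sufficiently fast filter destroys merging.

Finally, the vectors $\mathbf c_i$ listed in \cite{LH} differ in both coordinates between consecutive agents of the ring. Both parts of Theorem \ref{th:all} therefore apply to them.

\section{Conclusion}
When noise reaches the disagreement only through the gradient filters, a signed-power coupling can still produce exact finite-time effects. For generic filter noise it does so precisely when $p<1/3$, or when $p=1/3$ and some channel exceeds the critical ratio $\chi_c$. The criterion involves the local gain and noise, and does not involve the costs, the other coupling terms or the shape of the graph.

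Two cases are not settled here. One is the slow-fast system with $p\le1/3$ and parallel noise vectors, where several channels may have a contact together. The other is the critical gain in Theorem \ref{th:all} at $p=1/3$, which may depend on the graph.

\end{document}
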